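\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter

\title{Tight Envy Bounds for Strategyproof and Non-bossy Mechanisms with Large Quotas and Lexicographic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Envy Bounds for Strategyproof and Non-bossy Quota Mechanisms}
\institute{}
\maketitle

\begin{abstract}
We ask how fair a strategyproof mechanism can be when $n$ agents have lexicographic preferences and each must receive a prescribed positive number of objects. Serial dictatorships are known to be the only strategyproof, non-bossy, and neutral mechanisms, and under them an agent may rank all objects of another agent above all of her own.
Giving up neutrality and Pareto efficiency, we construct for every quota system a strategyproof and non-bossy mechanism that is envyfree up to $\lceil \log_4 2n\rceil$ objects.
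We then prove a matching lower bound. When all objects are assigned and the quotas exceed a threshold of size $n^{O(\log n)}$, no deterministic, strategyproof, and non-bossy mechanism improves on this guarantee by even one object. A bound of $\Omega(\log n)$ holds already for quotas of at least $n^{1+\varepsilon}$.
Finally, we show that a randomized version of our mechanism keeps the same guarantee ex post and is lexicographically envyfree ex ante.
\end{abstract}

\section{Introduction}

We consider a planner who distributes $m$ indivisible objects among $n$ agents without using money. The number of objects that each agent receives is often settled in advance: teams have rosters of a given size, and students take a given number of courses. The planner would like to meet these quotas, elicit preferences truthfully, and leave little envy.

Hosseini and Larson~\cite{HL} studied this problem for agents with lexicographic preferences. They showed that strategyproofness, non-bossiness, neutrality, and a mild form of Pareto efficiency single out the \emph{serial dictatorship quota mechanisms}, in which the agents take their whole quotas one after another. Babaioff and Manaker Morag~\cite{BM} later proved that the efficiency assumption is redundant. These mechanisms can be very unfair. If all quotas equal $k$ and the agents agree on the ranking of the objects, then the last agent envies each of the others until all $k$ objects are removed from the envied bundle.

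Two remedies are proposed in~\cite{HL}: adjusting the quotas, and drawing the order of the agents at random. The first keeps envy small only if all quotas but one are small. The second removes envy ex ante, but each realized outcome is still that of a serial dictatorship. Letting the agents alternate is no remedy, because interleaved picking is manipulable~\cite{HL}.

We ask how much more can be achieved if we keep the quotas and both incentive properties, strategyproofness and non-bossiness, and impose nothing else. Fairness is measured by the least $c$ for which a mechanism is \emph{envyfree up to $c$ objects} (EF$c$). For large quotas the answer depends only on the number of agents, and equals
\[
c^*(n)=\lceil \log_4 2n\rceil .
\]
This number is $1$ for two agents, $2$ for three to eight agents, and $3$ for nine to thirty-two agents. Our results, all for lexicographic preferences, are as follows.

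\begin{itemize}
\item For every system of positive quotas, we construct a strategyproof and non-bossy mechanism that is EF$c^*(n)$ (Theorem~\ref{thm:upper}). If all objects are assigned, it gives every agent one of her $2n-2$ favorite objects. The mechanism is in general neither neutral nor Pareto efficient. This is unavoidable: together with the two incentive properties, either requirement forces $c$ to be at least the second largest quota.

\item We prove that no deterministic, strategyproof, and non-bossy mechanism is EF$(c^*(n)-1)$ when all objects are assigned and every quota is at least $4c^*(n)\,n^{c^*(n)+2}$. With all objects assigned and quotas of at least $n^{1+\varepsilon}$, for a fixed $\varepsilon>0$, the optimal $c$ is $\Theta(\log n)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).

\item When the agents are assigned to the roles of our mechanism at random, the result is strategyproof and lexicographically envyfree ex ante, like the random serial dictatorship quota mechanism of~\cite{HL}. Unlike that mechanism, it is EF$c^*(n)$ ex post for all quotas (Theorem~\ref{thm:random}).
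\end{itemize}

\section{Related Work}

Svensson~\cite{Sv} characterized serial dictatorships when each agent receives one object. Characterizations for several objects per agent were given by P\'apai~\cite{Pa00} for quantity-monotonic preferences, by Hatfield~\cite{Ha} for responsive preferences and equal quotas, and by Hosseini and Larson~\cite{HL} for lexicographic preferences. These three results assume efficiency, while the more recent characterizations of serial dictatorships in~\cite{BM,CY} assume neutrality. Hosseini, Sikdar, Vaish, and Xia~\cite{HSVX} added envyfreeness up to any good to the axioms of~\cite{HL}, and showed that only the quota system $(1,\ldots,1,m-n+1)$ remains.

Less is known without neutrality and efficiency. Amanatidis, Birmpas, Christodoulou, and Markakis~\cite{ABCM} characterized the truthful mechanisms that divide all objects between two additive agents, and described a family of truthful mechanisms for more agents. Their \emph{picking mechanisms} cut the objects into two parts and let a different agent choose in each; a similar segmentation appears in P\'apai's exchange rules~\cite{Pa03}. We borrow this idea, and for two agents our mechanism is a picking mechanism. What is new in our construction is the recursive arrangement of the parts and its envy guarantee. Babaioff and Manaker Morag~\cite{BM} ask for fairness impossibilities for more than two agents that do not use neutrality, even if they use non-bossiness. Our lower bound is a result of this kind for the quota model.

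In randomized settings, Bu and Tao~\cite{BT} design mechanisms for additive agents that are truthful in expectation and almost envyfree ex post, and Connor et al.~\cite{Co} determine the ex ante envy of random serial dictatorship in house allocation. The incentive and ex post guarantees in the present paper need no randomization.

\section{The Model}

Let $N=\{1,\ldots,n\}$, with $n\ge2$, be the set of agents and let $M$ be a set of $m$ objects. A \emph{quota system} specifies an integer $q_i\ge1$ for each agent $i$, with $C=\sum_i q_i\le m$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ consists of disjoint subsets of $M$. We write $X+g$ for $X\cup\{g\}$ and $X-g$ for $X\setminus\{g\}$.

Each agent $i$ has a strict ranking $\succ_i$ of $M$. A vector in $\mathbb{R}^M$ is \emph{lexicographically nonnegative} for $i$ if it is zero or if its first nonzero entry, in the order $\succ_i$, is positive. Such vectors are closed under addition and positive scaling. Preferences over sets are \emph{lexicographic}: $X\succeq_i Y$ if the difference $\one_X-\one_Y$ of the indicator vectors is lexicographically nonnegative for $i$. In other words, of two distinct sets she prefers the one that contains the best object on which they differ.

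A \emph{mechanism} $\pi$ maps each profile of rankings $\succ\,=(\succ_1,\ldots,\succ_n)$ to an allocation with $|\pi_i(\succ)|=q_i$ for all $i$. Mechanisms are deterministic except in Section~\ref{sec:random}.

\subsection{Properties}

\begin{definition}[Strategyproofness]
A mechanism $\pi$ is strategyproof if $\pi_i(\succ)\succeq_i\pi_i(\succ'_i,\succ_{-i})$ for every profile $\succ$, agent $i$, and ranking $\succ'_i$.
\end{definition}

\begin{definition}[Non-bossiness]
A mechanism $\pi$ is non-bossy if $\pi_i(\succ)=\pi_i(\succ'_i,\succ_{-i})$ always implies $\pi(\succ)=\pi(\succ'_i,\succ_{-i})$.
\end{definition}

A mechanism is \emph{neutral} if it commutes with renaming the objects. Following~\cite{HL}, it is \emph{Pareto C-efficient} if its outcome is never Pareto dominated by another allocation of $C$ objects.

\begin{definition}[Envyfreeness up to $c$ Objects]
An allocation $A$ is EF$c$ if for all $i\ne j$ there is a set $X$ of at most $c$ objects such that $A_i\succeq_i A_j\setminus X$. A mechanism is EF$c$ if its outcome is EF$c$ at every profile.
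\end{definition}

Bundles are nonempty and disjoint, so EF$c$ says exactly that \emph{$i$ ranks at most $c$ objects of $A_j$ above every object of $A_i$}. We use this form throughout. No mechanism is EF$0$, as any profile of identical rankings shows.

\section{Allocation Mechanisms}

We begin with the cost of neutrality and of efficiency. Let $q^{(2)}$ be the second entry when the quotas are listed in nonincreasing order. A serial dictatorship that puts an agent with the largest quota last is EF$q^{(2)}$, and at a profile of identical rankings no serial dictatorship does better. By~\cite[Theorem~1]{BM}, every strategyproof, non-bossy, and neutral mechanism for lexicographic preferences is a serial dictatorship with quotas. So these three properties force $c\ge q^{(2)}$. Efficiency has the same effect, even for bossy mechanisms. Proofs that are omitted from the main text are given in the appendix.

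\begin{proposition}\label{prop:eff}
If a strategyproof and Pareto C-efficient mechanism is EF$c$, then $c\ge q^{(2)}$.
\end{proposition}

\subsection{Picking Schemes}

Interleaved picking fails because an agent's early choice affects what is left for her later. An agent may safely pick several times if she does so in parts of the market that do not interact.

\begin{definition}[Picking Scheme]
A picking scheme for a set $S$ of agents and a pool $P$ of objects is a procedure obtained by finitely many applications of the following rules.
\begin{enumerate}
\item[(0)] Assign nothing.
\item[(1)] A designated agent $a\in S$ takes her $t$ favorite objects of $P$, for a fixed $t$. A picking scheme for $S-a$, which may depend on the set taken, is then run on the rest of $P$.
\item[(2)] The pool is cut into two fixed parts, and a picking scheme for $S$ is run on each. Every agent receives the union of her two sets.
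\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:scheme}
Every picking scheme is strategyproof and non-bossy.
\end{lemma}

\section{Cross-Picking Quota Mechanisms}

Our mechanism divides the agents into two halves and sets aside a pool for each half. Every agent picks one object from the pool of the \emph{other} half. Each half then divides the rest of its own pool recursively. One pick thus protects an agent against everything that the other half later receives from its own pool.

Fix a numbering of the objects. The procedure $\textsc{Cross}(S,P,h)$ is called at depth $h$, when every $i\in S$ holds $h<q_i$ objects and $|P|=\sum_{i\in S}(q_i-h)$.
\begin{enumerate}
\item If $S$ is empty, stop. If $S$ has one member, give her $P$ and stop.
\item The agents in $F=\{i\in S: q_i=h+1\}$ pick one object each from $P$, in increasing order of index.
\item Divide $S\setminus F$, by index, into sets $L$ and $R$ whose sizes differ by at most one. Cut the rest of $P$, by object number, into pools $P_L$ and $P_R$ with
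\[
|P_L|=|R|+\sum_{i\in L}(q_i-h-1),\qquad |P_R|=|L|+\sum_{i\in R}(q_i-h-1).
\]
\item The agents in $R$ pick one object each from $P_L$, and the agents in $L$ pick one object each from $P_R$. They pick in increasing order of index if $h$ is even, and in decreasing order if $h$ is odd.
\item Call $\textsc{Cross}$ at depth $h+1$ for $L$ with the rest of $P_L$, and for $R$ with the rest of $P_R$.
\end{enumerate}
The sizes in Step~3 add up to $|P|-|F|$, and both calls in Step~5 satisfy the calling condition. The \emph{cross-picking quota mechanism} runs $\textsc{Cross}(N,P,0)$, where $P$ consists of the first $C$ objects. It meets every quota exactly.

\begin{theorem}\label{thm:upper}
For every quota system, the cross-picking quota mechanism is strategyproof, non-bossy, and EF$c^*(n)$. If $C=m$, every agent receives one of her $2n-2$ favorite objects.
\end{theorem}

\begin{proof}
The mechanism is a picking scheme. Steps~1 and~2 use rule~(1), and Step~3 uses rule~(2). Within $P_L$, the agents of $R$ pick and leave by rule~(1), after which the recursive call is a scheme for $L$. The same holds for $P_R$. Lemma~\ref{lem:scheme} gives the two incentive properties.

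Fix $i\ne j$, and let $h=h_{ij}$ be the depth of the last call that contains both. A call at depth $h$ has at most $\lceil n/2^h\rceil$ agents, so $h\le\lceil\log_2n\rceil-1$. We count the objects of $j$ that $i$ ranks above all of her own. An object that was still in a pool when $i$ picked from that pool is not counted.

At each of the depths $0,\ldots,h-1$, the two agents pick from the same pool. Their order alternates, so $j$ picks first at most $\lceil h/2\rceil$ times. From depth $h$ on, at most one more object is counted:
\begin{itemize}
\item If $j\in F$, then $j$ receives only one more object.
\item If $i\in F$ and $j\notin F$, then all further objects of $j$ were in $P$ when $i$ picked.
\item Otherwise, say $i\in L$ and $j\in R$. Apart from her pick from $P_L$, all further objects of $j$ were in $P_R$ when $i$ picked.
\end{itemize}
The count is therefore at most
\[
\lceil h/2\rceil+1\le\Big\lceil\frac{\lceil\log_2n\rceil+1}{2}\Big\rceil=\lceil\log_42n\rceil .
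\]

Now let $C=m$, and let $S_t$ be the set of agents in the call at depth $t$ that contains $i$. Then $|S_t|-1\le(n-1)/2^t$. The number of objects that $i$ ranks above all of her own is at most $\sum_{j\ne i}(h_{ij}+1)=\sum_t(|S_t|-1)<2(n-1)$. \qed
\end{proof}

For comparison, a serial dictatorship with equal quotas $k$ may give an agent none of her $(n-1)k$ favorite objects.

\begin{example}
Let $q=(2,2)$, $L=\{1\}$, $R=\{2\}$, $P_L=\{w,x\}$, and $P_R=\{y,z\}$. Suppose that $w\succ_1y\succ_1x\succ_1z$ and $y\succ_2w\succ_2x\succ_2z$. Agent~1 picks $y$ and agent~2 picks $w$, so the outcome is $(\{x,y\},\{w,z\})$, which is EF$1$. Both agents would rather exchange their bundles, so the mechanism is not efficient. They can bring about this exchange by jointly picking $z$ and $x$. Hence the equivalence between group-strategyproofness and the combination of strategyproofness and non-bossiness, stated in~\cite{HL}, does not hold when reports are restricted to be lexicographic. We do not use it.
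\end{example}

\section{General Non-bossy Quota Mechanisms}\label{sec:lower}

In this section we show that cross-picking is optimal for large quotas. Throughout, $\pi$ is an arbitrary strategyproof, non-bossy, and EF$c$ mechanism, and
\[
\rho=c(n-1)+m-C .
\]
We first show that most objects carry a priority order over the agents. We then show that an agent can usually obtain several objects at once if their priority orders differ enough. A counting argument finds two agents and about $\log_2n$ objects to which this applies. One of the two has priority over the other at half of these objects, and this produces the envy.

\subsection{Blocked Objects and Priorities}

Agent $i$ \emph{can obtain} a set $Y$ at a profile $\succ$ if $Y\subseteq\pi_i(\succ'_i,\succ_{-i})$ for some ranking $\succ'_i$. This does not depend on $\succ_i$. Part~(ii) of the next lemma is the usual monotonicity argument~\cite{Sv,HL}.

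\begin{lemma}\label{lem:basic}
Let $\pi(\succ)=B$, and suppose that only agent $i$ changes her report.
\begin{enumerate}
\item[(i)] If she can obtain $Y$, then she receives all of $Y$ with every ranking that has $Y$ on top.
\item[(ii)] The outcome remains $B$ if her new ranking keeps $x$ above $y$ whenever $x\in B_i$, $y\notin B_i$, and $x\succ_iy$.
\item[(iii)] If she can obtain no object of a set $D$, then the outcome remains $B$ when she ranks $D$ first and $B_i$ next.
\end{enumerate}
\end{lemma}

We refer to (ii) as \emph{monotonicity}. It allows an agent to raise an object that she receives, or to lower one that she does not receive, without changing the outcome. We often use (i) in the following form: an agent who ranks an object first and does not receive it cannot obtain it.

For an outcome $B$ of $\pi$, let $D_i(B)$ be the set of objects $g$ for which there is \emph{some} profile with outcome $B$ at which $i$ cannot obtain $g$. We call these objects \emph{blocked} for $i$ at $B$. Although different objects may be blocked at different profiles, there are few of them in total.

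\begin{lemma}\label{lem:blocked}
Let $B$ be an outcome of $\pi$, and let $\succ^B$ be a profile in which every agent ranks her bundle in $B$ on top. Then $\pi(\succ^B)=B$, and agent $i$ can obtain no object of $D_i(B)$ at $\succ^B$. Moreover, $|D_i(B)\cap B_j|\le c$ for all $j\ne i$, and $|D_i(B)|\le\rho$.
\end{lemma}

\begin{proof}
The first claim follows by applying monotonicity to one agent at a time. Let $g\in D_i(B)$, as witnessed by a profile $\succ$. Let $i$ rank $g$ first and $B_i$ next. By Lemma~\ref{lem:basic}(iii) the outcome remains $B$. By monotonicity it still remains $B$ when the other agents switch to their rankings in $\succ^B$. So $i$ cannot obtain $g$ at $\succ^B$.

Starting from $\succ^B$, now let $i$ rank all of $D_i(B)$ first and $B_i$ next. The outcome is $B$ by Lemma~\ref{lem:basic}(iii), and EF$c$ gives $|D_i(B)\cap B_j|\le c$. Finally, $D_i(B)$ is disjoint from $B_i$, and only $m-C$ objects are unassigned. \qed
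\end{proof}

Fix an outcome $A$ and a \emph{base profile} $\succ\,=\,\succ^A$. From now on, \emph{every agent whose report is not mentioned reports her base ranking}. We write $i[x_1,\ldots,x_t]$ for the ranking obtained from $\succ_i$ by moving $x_1,\ldots,x_t$ to the top, in this order. A set in such a list stands for its elements in the order $\succ_i$. For example, $\pi(a[g],j[g])$ is the outcome when $a$ and $j$ both move $g$ to the top.

A set is \emph{available} to an agent if she can obtain it at the base profile. Subsets of available sets are available. The \emph{owner} of an object $g\in A_l$ is $l$. An object is \emph{open} if it is blocked for no agent at $A$. An open object is available to everyone, and by Lemma~\ref{lem:blocked} each $A_l$ contains at least $q_l-\rho$ open objects. Finally, for $a\ne j$, we say that $a$ \emph{beats} $j$ at $g$ if $g\in\pi_a(a[g],j[g])$. This is a local analogue of the notion of control in~\cite{ABCM}.

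\begin{lemma}\label{lem:beats}
Let $a\ne j$ be agents and let $g$ be an object.
\begin{enumerate}
\item[(i)] If $a$ beats $j$ at $g$ and reports any ranking with $g$ first, then $j$ cannot obtain $g$.
\item[(ii)] If $g\in A_j\setminus D_a(A)$, then $a$ beats $j$ at $g$.
\item[(iii)] If $g$ is open, then beating at $g$ is a strict linear order on $N$.
\item[(iv)] Let $B$ be the outcome when $a$ alone deviates from the base profile. Then $B_a$ contains at most $c$ objects at which $a$ beats $j$. Moreover, $|A_a\setminus B_a|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Agent $a$ can obtain $g$ against $j[g]$, so she receives it with every ranking that has $g$ first. Against such a ranking, $j$ ranks $g$ first and does not receive it.

(ii) By monotonicity $\pi(j[g])=A$. As $g\notin D_a(A)$, agent $a$ can obtain $g$ against $j[g]$.

(iii) If $j$ does not receive $g$ at $(a[g],j[g])$, then by monotonicity the outcome equals $\pi(a[g])$, which gives $g$ to $a$. So exactly one of any two agents beats the other. Suppose that $a_1$ beats $a_2$, $a_2$ beats $a_3$, and $a_3$ beats $a_1$, and let all three move $g$ to the top. Two of them do not receive $g$, and by cyclic symmetry we may assume that these are $a_2$ and $a_3$. By monotonicity for $a_2$, the outcome equals $\pi(a_1[g],a_3[g])$. This outcome gives $g$ to $a_3$, a contradiction.

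(iv) Suppose that $a$ beats $j$ at $z\in B_a$. If $a$ moves $z$ to the top of her deviating report, the outcome remains $B$, and by (i) agent $j$ cannot obtain $z$. Hence $z\in D_j(B)\cap B_a$, and this set has at most $c$ elements.

Next let $z\in B_a\cap A_l$ with $l\ne a$. Since $z$ is available to $a$, Lemma~\ref{lem:blocked} gives $z\notin D_a(A)$, so $a$ beats $l$ at $z$ by (ii). Thus $|B_a\cap A_l|\le c$ for all $l\ne a$. As $|A_a|=|B_a|$, we get $|A_a\setminus B_a|=|B_a\setminus A_a|\le c(n-1)+m-C$. \qed
\end{proof}

The next lemma is the main use of the incentive properties. Suppose that $j$ has to choose between $y$ and $g$, and that $a$ can push her from $y$ to $g$. This resembles an interleaved picking order, in which $a$ would keep $g$ by leaving $y$ to $j$. The lemma shows that the mechanism must block $g$ for $a$.

\begin{lemma}\label{lem:push}
Let $Y$ be available to $j$, let $B=\pi(j[Y])$, and let $g\notin Y$. Let $X\subseteq Y$ be an inclusion-minimal set such that $X+g$ is not available to $j$, and let $y\in X$. Suppose that $a$ beats $j$ at $y$, that $j$ beats $a$ at $g$, and that $\{y,g\}$ is available to $a$. Then $g\in D_a(B)$.
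\end{lemma}

\begin{proof}
Let $\sigma^+=j[X,g,Y\setminus X]$ and $\sigma=j[X-y,g,Y\setminus X]$. The ranking $\sigma$ is obtained from $\sigma^+$ by lowering $y$.

\textbf{Step 1}: \emph{$j$ cannot obtain $y$ against $a[g,y]$.}
At $(a[y,g],j[y])$, agent $j$ does not receive $y$, by Lemma~\ref{lem:beats}(i). By monotonicity the outcome equals $\pi(a[y,g])$, which gives both $y$ and $g$ to $a$. So $a$ can obtain $\{y,g\}$ against $j[y]$, and she also receives both objects at $(a[g,y],j[y])$. There $j$ ranks $y$ first and does not receive it.

\textbf{Step 2}: \emph{$a$ cannot obtain $g$ against $\sigma$.}
Let $B'=\pi(\sigma)$. By the minimality of $X$, we have $X-y+g\subseteq B'_j$. The ranking $\sigma'=j[g,X-y,Y\setminus X]$ differs from $\sigma$ only in the order of these top objects, so $\pi(\sigma')=B'$. By Lemma~\ref{lem:beats}(i), agent $a$ cannot obtain $g$ against $\sigma'$. Let $\tau$ be a report of $a$ with $g$ first and $B'_a$ next. Lemma~\ref{lem:basic}(iii) gives $\pi(\tau,\sigma')=B'$, and monotonicity for $j$ gives $\pi(\tau,\sigma)=B'$. At the last profile $a$ ranks $g$ first and does not receive it.

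\textbf{Step 3}: \emph{$a$ cannot obtain $g$ against $\sigma^+$.}
At $(a[g,y],\sigma^+)$, agent $j$ does not receive $y$, by Step~1. The outcome therefore equals $\pi(a[g,y],\sigma)$. By Step~2 it does not give $g$ to $a$, who ranks $g$ first.

It remains to check that $\pi(\sigma^+)=B$. When $j$ alone deviates to $\sigma^+$, she receives $X$, and hence does not receive $g$. Lowering $g$ shows that $\pi(\sigma^+)=\pi(j[X,Y\setminus X])$. This outcome gives her all of $Y$, so by monotonicity it equals $\pi(j[Y])=B$. \qed
\end{proof}

\subsection{Representative Objects}

Let $s$ be an integer with $1\le s\le c$, and suppose that $S$ is a set of $b\ge2$ agents whose quotas are at least $4\rho\,b^{2+c/s}$. For $j\in S$ and a set $Y$ available to $j$, put $B=\pi(j[Y])$ and define the set of \emph{exceptional} objects
\[
E(j,Y)=(A_j\setminus B_j)\ \cup\bigcup_{a\in S-j}D_a(B).
\]
By Lemmas~\ref{lem:blocked} and~\ref{lem:beats}(iv), $|E(j,Y)|\le b\rho$. Large quotas let us choose one object from each bundle while avoiding most exceptions.

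\begin{lemma}\label{lem:reps}
There is a set $G$, consisting of one open object from each $A_l$ with $l\in S$, such that the following hold for all $j\in S$.
\begin{enumerate}
\item[(a)] If $y,g\in G$ are distinct, then $g\notin E(j,\{y\})$.
\item[(b)] If $Y\subseteq G$ is available to $j$ and $1\le|Y|\le c$, then fewer than $s$ objects of $G\setminus Y$ lie in $E(j,Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $A_l$ with $l\in S$ has at least $K=3\rho\,b^{2+c/s}$ open objects. Choose one from each, uniformly and independently. Fix $j\in S$ and a nonempty $I\subseteq S$, and condition on the set $Y$ of objects chosen for $I$. Suppose that $Y$ is available to $j$. Any $t$ given objects are all chosen for agents of $S\setminus I$ with probability at most $K^{-t}$. Hence $E(j,Y)$ contains $t$ or more objects of $G\setminus Y$ with probability at most $(b\rho/K)^t$.

By a union bound, (a) fails with probability at most $b^2\cdot b\rho/K=b^{1-c/s}/3\le1/3$. There are at most $b^c$ nonempty sets $I$ of size at most $c$, so (b) fails with probability at most $b^{c+1}(b\rho/K)^s=3^{-s}b^{1-s}\le1/3$. \qed
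\end{proof}

Fix such a set $G$. For $g\in G$, let $T_g$ be the list of the agents of $S$ in which each agent beats all later ones at $g$. The owner of $g$ is last, by Lemma~\ref{lem:beats}(ii). A \emph{tail} of $T_g$ is the set of agents in a nonempty final segment of this list. The tails of one list are nested, and $S$ is a tail of every list. So for distinct $y,g\in G$ we may define
\[
W(y,g)=\text{the smallest set that is a tail of both $T_y$ and $T_g$}.
\]
This set contains the owners of $y$ and $g$.

\begin{lemma}\label{lem:pairs}
Let $y,g\in G$ be distinct and let $j\in W(y,g)$. If $a\in S$ beats $j$ at $y$ and $j$ beats $a$ at $g$, then $\{y,g\}$ is available to $a$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of agents in $S$ to whom $\{y,g\}$ is not available. We claim that
\begin{equation}\label{eq:same}
\text{any $x\in\Gamma$ and $x'\in S\setminus\Gamma$ appear in the same order in $T_y$ and in $T_g$.}
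\end{equation}
Suppose that $x'$ beats $x$ at $y$ and $x$ beats $x'$ at $g$. Lemma~\ref{lem:push}, applied to agent $x$ with $X=Y=\{y\}$, gives $g\in D_{x'}(\pi(x[y]))\subseteq E(x,\{y\})$. This contradicts Lemma~\ref{lem:reps}(a). The case with $y$ and $g$ exchanged is symmetric, which proves~\eqref{eq:same}.

The owner $l$ of $g$ is not in $\Gamma$. Indeed, by reporting $l[y]$ she receives $y$, and she keeps $g$ because $g\notin E(l,\{y\})$.

Suppose that $j\in\Gamma$. Let $U$ be the set of agents of $S\setminus\Gamma$ who come after $j$. By~\eqref{eq:same} it is the same in both lists, and it contains $l$. Let $V$ consist of $U$ and the agents of $\Gamma$ who come after some member of $U$. By~\eqref{eq:same} this set is also the same in both lists. In each list, $V$ is the final segment that starts at the first member of $U$. So $V$ is a common tail that omits $j$, contradicting $j\in W(y,g)$.

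Thus $j\notin\Gamma$. As $a$ and $j$ appear in different orders in the two lists, \eqref{eq:same} gives $a\notin\Gamma$. \qed
\end{proof}

The last lemma is purely combinatorial. Its proof uses the doubling argument that is familiar from union by size.

\begin{lemma}\label{lem:log}
There are distinct agents $i,j\in S$ and a set $H\subseteq G$ with $|H|\ge\lceil\log_2b\rceil+1$ such that $i,j\in W(y,g)$ for all distinct $y,g\in H$.
\end{lemma}

\begin{proof}
Give each object of $G$ weight one, and repeat the following until one object survives. Choose a pair $y,g$ of surviving objects that minimizes $|W(y,g)|$. Eliminate the lighter of the two, breaking ties arbitrarily, and add its weight to the other.

Suppose that $y,g$ are chosen while a third object $z$ survives. Then $W(y,g)$ and $W(y,z)$ are tails of $T_y$, and the first is not larger than the second. The same holds with $y$ and $g$ exchanged, so
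\begin{equation}\label{eq:nest}
W(y,g)\subseteq W(y,z)\quad\text{and}\quad W(y,g)\subseteq W(g,z).
\end{equation}

Let $r_0$ be the last survivor, and let $r_1,\ldots,r_t$ be the objects that it eliminated, in order. Its weight grows from $1$ to $b$ and at most doubles each time, so $t\ge\lceil\log_2b\rceil$. By~\eqref{eq:nest}, we have $W(r_0,r_1)\subseteq W(r_0,r_u)$ for $1\le u\le t$, and $W(r_0,r_u)\subseteq W(r_u,r_v)$ for $1\le u<v\le t$. Take $H=\{r_0,\ldots,r_t\}$, and let $i$ and $j$ be the owners of $r_0$ and $r_1$. Both lie in $W(r_0,r_1)$. \qed
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\pi$ be a strategyproof, non-bossy, and EF$c$ mechanism, let $\rho=c(n-1)+m-C$, and let $s$ be an integer with $1\le s\le c$. If $b\ge2$ agents have quotas of at least $4\rho\,b^{2+c/s}$, then
\[
c+s-1\ \ge\ \lceil\log_42b\rceil .
\]
\end{theorem}

\begin{proof}
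Take $i$, $j$, and $H$ from Lemma~\ref{lem:log}. At each object of $H$, one of $i$ and $j$ beats the other. After exchanging their names if necessary, $j$ beats $i$ at every object of a set $Z\subseteq H$ with
\[
|Z|\ge\Big\lceil\frac{\lceil\log_2b\rceil+1}{2}\Big\rceil=\lceil\log_42b\rceil .
\]

For $g\in Z$, let $Q(g)$ be the set of agents that precede $j$ in $T_g$. These sets are pairwise distinct. Indeed, if $Q(y)=Q(g)$ for $y\ne g$, then the agents after $j$, who include $i$, form a common tail of $T_y$ and $T_g$. This tail omits $j$, contradicting $j\in W(y,g)$.

Scan $Z$ in nonincreasing order of $|Q(g)|$. Accept an object if, together with the objects accepted so far, it forms a set available to $j$. Let $Y$ be the set of accepted objects. It is available to $j$, and it is nonempty because the first object is open. Agent $j$ receives $Y$ by reporting $j[Y]$, and she beats $i$ at every object of $Y$. Lemma~\ref{lem:beats}(iv) therefore gives $|Y|\le c$.

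Let $g\in Z\setminus Y$. Among the objects accepted before $g$, choose a minimal set $X$ such that $X+g$ is not available to $j$. Since $g$ is open, $X$ contains some object $y$. We have $|Q(y)|\ge|Q(g)|$ and $Q(y)\ne Q(g)$, so there is an agent $a\in Q(y)\setminus Q(g)$. She beats $j$ at $y$, and $j$ beats her at $g$. By Lemma~\ref{lem:pairs}, the set $\{y,g\}$ is available to $a$. Lemma~\ref{lem:push} now gives $g\in D_a(\pi(j[Y]))\subseteq E(j,Y)$.

Thus $Z\setminus Y\subseteq E(j,Y)$, and Lemma~\ref{lem:reps}(b) yields $|Z\setminus Y|\le s-1$. Hence $|Z|\le c+s-1$. \qed
\end{proof}

For instance, take $c=s=1$ and $b=3$. If all objects are assigned and three agents have quotas of at least $108(n-1)$, then no strategyproof and non-bossy mechanism is EF$1$.

\begin{corollary}\label{cor:tight}
Consider the least $c$ for which a strategyproof, non-bossy, and EF$c$ mechanism exists.
\begin{enumerate}
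\item[(i)] If every quota is at least $4\,(n\,c^*(n)+m-C)\,n^{c^*(n)+1}$, then $c=c^*(n)$.
\item[(ii)] Fix $\varepsilon>0$. If $C=m$ and every quota is at least $n^{1+\varepsilon}$, then $c=\Theta(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $1\le c\le c^*(n)$ by Theorem~\ref{thm:upper}. For (i), suppose that $c\le c^*(n)-1$. Then Theorem~\ref{thm:lower} applies with $s=1$ and $b=n$, and gives $c\ge c^*(n)$, a contradiction. For (ii), we may assume $\varepsilon\le1$. Take $s=c$ and $b=\lfloor n^{\varepsilon/4}\rfloor$. For large $n$ we have $b\ge2$ and $4\rho b^3\le4c^*(n)\,n^{1+3\varepsilon/4}\le n^{1+\varepsilon}$. Theorem~\ref{thm:lower} gives $2c-1\ge\log_42b=\Omega(\log n)$. \qed
\end{proof}

Part (i) allows some objects to remain unassigned. In that generality, non-bossiness cannot be removed from the statement.

\begin{proposition}\label{prop:bossy}
If $m-C\ge n(n-2)$, then there is a strategyproof and EF$1$ mechanism.
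\end{proposition}

\section{Randomized Quota Mechanisms}\label{sec:random}

Cross-picking still favors some agents over others. Regard its indices $1,\ldots,n$ as \emph{roles}, with the quota $q_r$ attached to role $r$, just as quotas are attached to positions in~\cite{HL}. The \emph{random cross-picking quota mechanism} assigns the agents to the roles by a uniformly random bijection.

\begin{definition}[Ex Ante Envyfreeness]
A random allocation $A$ is lexicographically envyfree ex ante if, for all agents $i$ and $j$, the vector $\mathbb{E}[\one_{A_i}-\one_{A_j}]$ is lexicographically nonnegative for $i$.
\end{definition}

Hosseini and Larson~\cite{HL} establish this property for random serial dictatorships by pairing the orders in which two agents trade places. The same pairing works for all picking schemes.

\begin{theorem}\label{thm:random}
For every quota system, the random cross-picking quota mechanism is lexicographically envyfree ex ante. For each realization of the roles, it is strategyproof, non-bossy, and EF$c^*(n)$.
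\end{theorem}

\begin{proof}
The second statement is Theorem~\ref{thm:upper}. For the first, fix agents $i\ne j$, a picking scheme, and an assignment of roles. Let $A$ be the outcome, and let $A'$ be the outcome after $i$ and $j$ exchange roles. An agent whose role does not take part in the scheme receives nothing. We show by induction on the scheme that
\[
v=\one_{A_i}+\one_{A'_i}-\one_{A_j}-\one_{A'_j}
\]
is lexicographically nonnegative for $i$. Averaging over all assignments of roles then proves the theorem.

Under rule~(0) we have $v=0$, and under rule~(2) the vectors of the two parts add. Consider rule~(1). If the same set is taken in both runs, then it contributes zero to $v$, the same scheme follows in both runs, and induction applies. Otherwise the designated role belongs to $i$ in one run and to $j$ in the other. Say that $i$ takes $X$ in $A$ and $j$ takes $X'\ne X$ in $A'$. Let $g$ be the object of $X\setminus X'$ that $i$ ranks highest. Every object of the pool that $i$ ranks above $g$ lies in $X\cap X'$, so its entry in $v$ is zero. The entry of $g$ is positive, because $g\in A_i$, $g\notin A_j$, and $g\notin X'=A'_j$. \qed
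\end{proof}

\section{Discussion}

Under lexicographic preferences, the envy left by a serial dictatorship grows with the quotas. We showed that the incentive requirements are responsible for only a small part of it. Strategyproofness and non-bossiness are compatible with envyfreeness up to $\lceil\log_42n\rceil$ objects for all positive quotas, and for sufficiently large quotas they are compatible with nothing better. Adding neutrality or Pareto efficiency brings the bound back to the second largest quota.

Two questions remain. Our exact lower bound needs quasi-polynomial quotas, and our logarithmic bound needs quotas of at least $n^{1+\varepsilon}$, so we do not know the optimal guarantee for smaller quotas. Also, the bossy mechanism of Proposition~\ref{prop:bossy} discards objects. We do not know whether a bossy strategyproof mechanism can guarantee a constant $c$ for all quotas when every object must be assigned.

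\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:scheme}}

\begin{proof}
We use induction on the scheme. Rule~(0) is trivial. Under rule~(1), the designated agent receives her best set of size $t$, and she affects the others only through that set. Every other agent faces a scheme whose selection does not depend on her report, so the induction hypothesis applies to her.

Under rule~(2), the indicator vector of an agent's truthful bundle minus that of her bundle after a misreport is the sum of the corresponding differences in the two parts. Both differences are lexicographically nonnegative for her, and so is their sum. If her bundle does not change, then it changes in neither part, so the outcome changes in neither part. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(i) Under a ranking with $Y$ on top, every set that contains $Y$ is preferred to every set that does not. The claim follows from strategyproofness.

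(ii) Suppose that the new ranking $\succ'_i$ gives her $B'_i\ne B_i$. Strategyproofness implies $B_i\succ_iB'_i$, so some $x\in B_i\setminus B'_i$ is above all of $B'_i\setminus B_i$ in $\succ_i$. The same is then true in $\succ'_i$. Hence $B_i\succ'_iB'_i$, contradicting strategyproofness. So her bundle is unchanged, and by non-bossiness so is the outcome.

(iii) With the new ranking she receives $q_i$ objects outside $D$. Among all such sets she likes $B_i$ best, and she can get $B_i$ by reporting $\succ_i$. So she receives $B_i$, and non-bossiness completes the proof. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eff}}

\begin{proof}
We use the Gibbard--Satterthwaite theorem~\cite{Gi,Sa}: a strategyproof rule that is defined for all strict preferences over three alternatives, and that selects each alternative at some profile, always selects the favorite alternative of one fixed agent.

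Recall that $c\ge1$, and suppose that $q_i,q_j\ge c+1$ for two agents $i\ne j$. Choose disjoint sets $M_l$ with $|M_l|=q_l$ for $l\in N$, and let $Z=M_i\cup M_j$. Fix for each $l\ne i,j$ a ranking with $M_l$ on top. Let $i$ and $j$ rank $Z$ on top, in any order, followed by the other objects in a fixed order. Then $i$ and $j$ share $Z$. Otherwise, we could give $M_l$ to each other agent $l$, let $i$ and $j$ keep their objects in $Z$, and fill their quotas with the rest of $Z$. This would be a Pareto improvement.

We thus obtain a strategyproof and EF$c$ mechanism for two agents that assigns all of $Z$, and is therefore non-bossy. Fix an outcome $A$ of this mechanism. By Lemma~\ref{lem:blocked}, there are objects $y\in A_j\setminus D_i(A)$ and $g\in A_i\setminus D_j(A)$. By Lemma~\ref{lem:beats}(i) and~(ii), agent $i$ receives $y$ whenever she ranks it first, and $j$ receives $g$ whenever she ranks it first.

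Choose $w\in A_j-y$, and put $T=\{g,y,w\}$, $U_i=A_i\setminus T$, and $U_j=A_j\setminus T$. Consider profiles in which $i$ ranks $U_i$, then $T$, then $U_j$, while $j$ ranks $U_j$, then $T$, then $U_i$. Only the orders within $T$ vary. At such a profile, $i$ receives all of $U_i$. Indeed, if $j$ held an object of $U_i$, then $i$ would hold an object outside $U_i+y$, and swapping the two would benefit both agents. Likewise, if $i$ held an object of $U_j$, then $j$ would hold an object outside $U_j+g$, and a swap would benefit both. So $j$ receives all of $U_j$.

Both arguments remain valid if $i$ moves $y$ to the very top or $j$ moves $g$ to the very top. Hence $i$ can obtain $U_i+y$ and $j$ can obtain $U_j+g$. By Lemma~\ref{lem:basic}(i), agent $i$ receives $y$ if it is her first choice in $T$, and $j$ receives $g$ if it is her first choice in $T$.

On these profiles, the mechanism only selects the one object of $T$ that goes to $i$. Agent $i$ orders the three alternatives as she ranks $T$, and $j$ orders them in the reverse of her ranking of $T$. This rule is strategyproof. By efficiency it selects an alternative whenever both agents like it best, so it has a dictator. But $i$ does not receive $g$ when both agents rank $g$ first in $T$, and $j$ gets her worst alternative when both rank $y$ first in $T$. This is a contradiction. \qed
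\end{proof}

\subsection{Proof of Proposition~\ref{prop:bossy}}

\begin{proof}
Fix disjoint sets $M_l$ of size $q_l+n-2$, for $l\in N$. In each $M_l$, the agents other than $l$ reserve their favorite unreserved object, in increasing order of index. Agent $l$ receives the $q_l-1$ unreserved objects of $M_l$, together with the best of the $n-1$ objects that she reserved in the other sets. All remaining objects are discarded.

An agent's report affects neither the unreserved objects of her own set nor the objects on offer at any of her turns. Reporting truthfully gives her the best object that is on offer at any turn, so the mechanism is strategyproof. For $j\ne i$, all but one of the objects of $j$ were on offer to $i$ in $M_j$, so $i$ ranks them below the reserved object that she keeps. The mechanism is therefore EF$1$. \qed
\end{proof}

\end{document}
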